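\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\hG}{\hat{\mathcal{G}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Safe Screening Minimizes Every Submodular Function\\
with Nearly Linearly Many Queries\\ on Most of Its Regularization Path}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe element screening speeds up Submodular Function Minimization (SFM) in experiments by fixing elements whose membership in the minimizer is already certain. We prove that screening can reduce the number of value queries from quadratic to nearly linear. Let $F$ be any real-valued submodular function on $p$ elements, with marginals in $[-L,L]$ and minimum-norm base $-w^*$. Our randomized polynomial-time method finds an exact minimizer with $\tO(\sum_j\min\{p,1+L/|w^*_j|\})$ queries. Hence, for every $F$, the function $F(A)+\alpha|A|$ is minimized exactly with $\tO(p/\theta)$ queries for all but a fraction $\theta$ of the parameters $\alpha\in[-L,L]$. The dependence on $p$ is optimal up to logarithms. We also compute every coordinate of the minimum-norm base within $\epsilon L$ using $\tO(p/\epsilon)$ queries. The main tool is a Hamiltonian process whose force is sampled one pair of elements at a time. A friction term absorbs the sampling noise, and since this term is a time derivative of an average of subgradients, it does not stop the search.
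\end{abstract}

\section{Introduction}\label{sec:intro}
Submodular functions \cite{fujishige,bach} model cuts, coverage, rank and information. Applications often add a size penalty and ask for
\begin{align}
\min_{A\subseteq V}F_\alpha(A):=F(A)+\alpha|A|,\tag{SFM$_\alpha$}
\end{align}
where $|V|=p$ and $F$ is given by a value oracle. The solutions for varying $\alpha$ form the regularization path. Cutting-plane methods solve one such problem with a nearly quadratic number of queries \cite{lsw,jiang}, and Ene and Nguyen \cite{en} recently achieved $O(p^2\log p)$ queries in strongly polynomial time. Nearly linear bounds need further assumptions. Integer values in $[-M,M]$ allow $\tO(pM^2)$ queries \cite{als}, following \cite{clsw}, and a minimizer of size $k$ allows $\tO(p\cdot\mathrm{poly}(k))$ queries \cite{gjs}. In tasks such as image segmentation, both $M$ and $k$ grow linearly with $p$.

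Screening originates in sparse learning \cite{evr,fgs}. Zhang, Hong, Ma, Liu and Zhang \cite{zhang} brought it to SFM. They enclose the optimum $w^*$ of a proximal problem in a region determined by the duality gap, fix the elements whose sign is constant on that region, and continue with the smaller problem. They report speedups of up to thirty times, but give no bound on the total cost. This leaves a basic question: can screening lower the complexity of exact SFM?

The difficulty is one of rates. For a typical $\alpha$, at most about $p\gamma/L$ coordinates of $w^*$ lie within $\gamma$ of $\alpha$, where $L$ bounds the marginals. So the problem shrinks in proportion to the screening margin $\gamma$, and a nearly linear total requires a cost of about $L/\gamma$ per remaining element. The usual first-order methods pay the square of this. For example, greedy tree packing, which is a Frank--Wolfe method \cite{hqc}, has coordinatewise error about $k^{-1/2}$ after $k$ passes \cite{thorup}, and this is tight \cite{ak}.

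In this paper, we keep the framework of \cite{zhang} and replace its solver and its rules by ones that attain the rate $L/\gamma$ for all submodular functions. We obtain three results.
\begin{itemize}
\item An exact minimizer of $F$ is found with $\tO(\sum_j\min\{p,1+L/|w_j^*|\})$ queries (Theorem \ref{thm:main}).
\item For every $F$ and uniformly random $\alpha\in[-L,L]$, an exact minimizer of $F_\alpha$ is found with $\tO(p)$ expected queries (Corollary \ref{cor:path}). This is a smoothed bound \cite{st} in which only one scalar is random.
\item All coordinates of $w^*$ are found within $\epsilon L$ with $\tO(p/\epsilon)$ expected queries (Corollary \ref{cor:base}).
\end{itemize}
No integrality, sparsity or decomposability is assumed. Unlike the rules of \cite{zhang}, ours are randomized: they are safe with probability $1-\delta$, at a cost logarithmic in $1/\delta$.

Our solver combines several known devices. These are Hamiltonian Monte Carlo \cite{hmc}, the auxiliary Gaussian point of the proximal sampler \cite{lst}, Poisson events with control variates \cite{zigzag,boomerang}, friction that balances gradient noise \cite{sghmc}, and the pairwise thermostat of dissipative particle dynamics \cite{dpd,peters}. We also use Gaussian smoothing of the Lov\'asz extension \cite{cgjs}, binary search for changes of a greedy vector \cite{clsw,als}, multiplicative weights, and the fact that Hessian-driven damping is a time derivative \cite{aabr}. The new step is to place the noise and the friction on the same pairs of elements, namely those that change order along one random segment. Then the process preserves a Gibbs density, and its average force still satisfies the inequalities of the submodular polyhedron. All proofs are in the appendix.

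\textbf{Notations:} Let $V=\{1,\dots,p\}$. For $x\in\R^p$, we write $x(A)=\sum_{j\in A}x_j$ and $\{x>\alpha\}=\{j:x_j>\alpha\}$, and likewise for other inequalities. The unit vectors are $e_j$. The symbol $\tO$ hides powers of the logarithms of $p$, $1/\delta$ and the inverse relative accuracy. We assume exact real arithmetic, including elementary functions and draws of uniform and Gaussian variables.

\section{Basics and Motivations}\label{sec:basics}
We first recall the facts that we need, and then introduce the quantity that governs the cost of screening.

\begin{definition}
A function $F:2^V\to\R$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. We always assume $F(\emptyset)=0$. A number $L>0$ is a marginal bound if $|F(A\cup\{j\})-F(A)|\le L$ for all $A$ and $j$.
\end{definition}

The extreme marginals occur at $A=\emptyset$ and $A=V\setminus\{j\}$, so $2p+1$ queries determine the best $L$. If $x$ has distinct coordinates, the gradient of the convex Lov\'asz extension $f$ at $x$ is the greedy vector
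\[
g_j(x)=F(\{x\ge x_j\})-F(\{x>x_j\}).
\]
It satisfies $g(x)(S)\le F(S)$ for all $S$. For $x\ge0$, we have $f(x)=\int_0^\infty F(\{x>\theta\})\dd\theta$. Let $w^*$ minimize $f(w)+\frac12\|w\|_2^2$. Then $-w^*$ is the minimum-norm base \cite{fujishige,bach}.

\begin{theorem}[{\cite[Proposition 8.4]{bach}}]\label{thm:level}
The smallest and largest minimizers of $F_\alpha$ are $\{w^*>\alpha\}$ and $\{w^*\ge\alpha\}$.
\end{theorem}

In particular, the proximal optimum of $F_\alpha$ is $w^*-\alpha\mathbf 1$, and that of the complemented function $A\mapsto F(V\setminus A)-F(V)$ is $-w^*$.

\begin{theorem}[\cite{en}]\label{thm:exact}
A deterministic algorithm minimizes a submodular function on $m\ge2$ elements with $O(m^2\log m)$ queries and polynomially many arithmetic operations.
\end{theorem}

The query bound alone is already in \cite{jiang}. As in \cite{zhang}, we call $j$ active if $w_j^*>0$ and inactive if $w_j^*<0$. Given a set $\hE$ of active elements and a set $\hG$ of inactive ones, define
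\[
\hat V=V\setminus(\hE\cup\hG),\qquad \hat p=|\hat V|,\qquad
\hat F(C)=F(\hE\cup C)-F(\hE)\quad(C\subseteq\hat V).
\]
This function is submodular and has marginal bound $L$. The minimizers of $F$ are exactly the sets $\hE\cup C$ where $C$ minimizes $\hat F$. Let $\hat w^*$ be the proximal optimum of $\hat F$. Screening never moves a coordinate toward zero.

\begin{lemma}\label{lem:margin}
For every $j\in\hat V$, we have $|\hat w_j^*|\ge|w_j^*|$.
\end{lemma}

If screening with margin $\gamma$ costs $L/\gamma$ per element, then element $j$ should cost about $L/|w_j^*|$ before it disappears. This suggests the following measure.

\begin{definition}
The screening number of $F$ is $Q=\sum_{j\in V}\min\{p,\,1+L/|w_j^*|\}$, where $L/0=\infty$.
\end{definition}

We reach the cost $\tO(Q)$ in three steps.\\
\textbf{Step 1:} Find a set of negative value whenever some set has a sufficiently negative value per element.\\
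\textbf{Step 2:} Turn this search into inactive and active screening rules.\\
\textbf{Step 3:} Apply the rules with a decreasing margin.

\section{The Proposed Screening Method}\label{sec:method}
The three subsections below carry out these steps in order.

\subsection{Searching for a Negative Set}\label{sec:search}

\begin{theorem}\label{thm:search}
Let $F$ have marginal bound $1$, and let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that makes $\tO(p/\epsilon)$ queries, runs in time polynomial in $p/\epsilon$ and $\log(1/\delta)$, and returns either a set $A$ with $F(A)<0$ or ``none''. If some nonempty $S$ has $F(S)\le-\epsilon|S|$, it returns ``none'' with probability at most $\delta$.
\end{theorem}

The idea is mechanical. Give the elements positions $q$ and momenta $y$, and apply the force $-g(q)$. Then $y(S)$ grows at rate at least $\epsilon|S|$. The kinetic energy cannot become large unless the potential energy becomes negative, and then a level set of $q$ has negative value. To detect small sets $S$, we double the weight of an element in the kinetic energy whenever its momentum becomes large. The task is to run this process with $\tO(p)$ queries per unit of time, without letting simulation errors supply the energy.

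Fix a sufficiently large absolute constant $C_0$, and put
\[
\ell=\lceil C_0\ln(2p/\epsilon)\rceil,\qquad c=\frac1{4\ell^2},\qquad
\kappa=\ell^{10},\qquad T=\lceil\ell^6/\epsilon\rceil.
\]
A quantity is \emph{negligible} if its absolute value is at most $(p\ell/\epsilon)^{O(1)}e^{-\Omega(\ell)}$. The constants in such estimates do not depend on $C_0$.

\subsubsection{The Potential and Its Smoothing}
Let $\phi(x)=f(x)+\sum_j\max\{-x_j,0\}$. Add a dummy index $0$ with $x_0=0$ and $e_0=0$. Each pair $\{i,j\}\subseteq V\cup\{0\}$ defines a \emph{wall} $\{x:\langle d,x\rangle=0\}$, which we name by $d=e_j-e_i$. The convex function $\phi$ is linear between walls and has three properties.
\begin{itemize}
\item[(P1)] $|\partial_j\phi|\le2$, and $\nabla\phi(x)(S)\le F(S)$ for all $S$.
\item[(P2)] If $F(\{x>\theta\})\ge0$ for all $\theta\ge0$, then $\phi(x)\ge0$. Indeed, $f$ is $1$-Lipschitz for $\|\cdot\|_1$, so $\phi(x)\ge f(\max\{x,0\})$.
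\item[(P3)] When $x$ crosses only the wall $d$, toward $\langle d,x\rangle>0$, the gradient changes by $h d$ with $0\le h\le2$. Here $h=1$ if $i=0$. Otherwise $h=F(A\cup\{i\})+F(A\cup\{j\})-F(A)-F(A\cup\{i,j\})$, where $A$ is the set of elements above both. When $x_j$ alone runs through $\R$, these jumps sum to at most $3$.
\end{itemize}

The algorithm runs in periods $t=1,\dots,T$. Period $t$ has a weight vector $v^t$ and a matrix $D_t=\operatorname{diag}(v^t)$. Weights are announced $\ell$ periods ahead and satisfy
\begin{align}
\mathbf 1\le v^t\le v^{t+1}\le\dots\le v^{t+\ell+1}\le2v^t.\label{eq:weights}
\end{align}
Call $s$ \emph{log-uniform} if it has density $1/(\ell s)$ on $[e^{-\ell},1]$. Let $\omega_t^0=\N(0,D_t^2)$, and let $\omega_t^{k+1}$ be the law of
\begin{align}
(1-s)X+sZ,\qquad s\text{ log-uniform},\quad X\sim\N(0,D_{t+1}^2),\quad Z\sim\omega_{t+1}^k,\label{eq:recursion}
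\end{align}
where the three variables are independent. With probabilities $\pi_0,\dots,\pi_\ell$ proportional to $2^{-k}$, define
\[
\omega_t=\sum_{k=0}^{\ell}\pi_k\omega_t^k,\qquad U_t(q)=\E_{Z\sim\omega_t}\,\phi(q+Z).
\]
These depend only on $v^t,\dots,v^{t+\ell}$, and $U_t\ge\phi$ by Jensen's inequality. The recursion \eqref{eq:recursion} lets the force in one period pay for starting the friction in the next. Within a period, we drop the index $t$.

\subsubsection{Sampling the Force}
Each period evaluates $\nabla\phi$ at one reference point $b$ that lies on no wall. The remainder $\nabla U(q)-\nabla\phi(b)$ is sampled. For $Z\sim\omega_t$, consider the segment and the integral
\[
x(s)=b+s(q+Z-b),\qquad \Gamma(q)=\E\int_{e^{-\ell}}^1\nabla\phi(x(s))\frac{\mathrm ds}{s}.
\]
Put $u_d=\langle d,q+Z-b\rangle$. Let $h_d$ be the jump in (P3) if the segment crosses $d$ at some $s\in(e^{-\ell},1)$, and let $h_d=0$ otherwise. Define a measure $\M=\M_{b,q}$ on pairs $(d,u)$ by
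\[
\int\chi(d,u)\dd\M=\E\sum_d\frac{h_d}{|u_d|}\,\chi(d,u_d).
\]
Each wall is counted once. Its \emph{owner} is its endpoint in $V$ of larger weight, with ties broken by index.

\begin{lemma}\label{lem:cross}
The following hold.

\textup{(i)} $\int u\,d\dd\M=\nabla U(q)-\E\nabla\phi(x(e^{-\ell}))$.

\textup{(ii)} $\Gamma$ is continuously differentiable, with Jacobian $\int d\,d^\top\dd\M$.

\textup{(iii)} The walls with endpoint $j$ have total mass at most $3\ell^2/v_j$. A procedure with $O(\log(2p))$ queries returns either a pair $(d,u)$ or nothing, and the sub-probability law of its output is $v_j\M/(3\ell^2)$ restricted to the walls owned by $j$.
\end{lemma}

Thus one measure describes both the missing force and the derivative of $\Gamma$.

During a period, the position is $q=a+z$ with $a$ fixed, and $z$ has a momentum $n$. Let $\tau\in[0,1]$ be the time since the period began. Between random events, the state follows the explicitly solvable flow
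\begin{align}
\dot z=Dn,\qquad \dot n=-D^{-1}z-\nabla\phi(b).\label{eq:flow}
\end{align}
Element $j$ has a Poisson clock of rate $6\kappa\ell^2v_j$. When it rings, we run the procedure of Lemma \ref{lem:cross} at the current $q$. If it returns $(d,u)$, we draw $\xi\sim\N(0,1)$ and set
\[
m=d^\top Dd,\qquad \nu=\frac{d^\top Dn}{\sqrt m},\qquad
\rho=1-\frac{cm}{\kappa v_j^2\cos\tau},\qquad
\beta=-\frac{u\sqrt m}{\kappa v_j^2\sqrt{1-\rho^2}}.
\]
If $|u|\le30\ell^2v_j$ and $|\xi|\le\ell$, then with probability $(1+\beta\xi)/2$ we apply the \emph{kick}
\begin{align}
n\leftarrow n+\big((\rho-1)\nu+\sqrt{1-\rho^2}\,\xi\big)\,d/\sqrt m.\label{eq:kick}
\end{align}
The proof of Lemma \ref{lem:period} checks that $0<\rho<1$ and $|\beta\xi|\le1$.

\subsubsection{The Search Process}
Algorithm \ref{alg:search} joins the periods together. It \emph{aborts} and returns ``none'' as soon as one of the following occurs.
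\begin{itemize}
\item[(A1)] A reference point has $|\langle d,b\rangle|<e^{-\ell/2}$ for some wall, or $|b_j-a_j|>\ell^2v_j$ for some $j$.
\item[(A2)] During a period, $|n_j|\ge10\ell^2$ or $|z_j|\ge10\ell^2v_j$ for some $j$.
\item[(A3)] The total weight of all firings (line \ref{line:fire}) exceeds $p$.
\end{itemize}

\begin{algorithm}[htb]
\caption{Search for a negative set}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $v^1=\dots=v^{\ell+1}=\mathbf 1$. Draw $q$ uniformly from $[0,1]^p$ and $y\sim\N(0,I)$.
\FOR{$t=1,\dots,T$, with $D=D_t$,}
\STATE Draw $z\sim\N(0,D)$. Set $a=q-z$ and $n=y$. Draw $b\sim\N(a,D^2-D)$.
\STATE Let $\tau_t$ be the minimum of $1$ and an independent exponential variable of rate $\ell$.
\STATE Run the flow \eqref{eq:flow} with the kicks \eqref{eq:kick} for time $\tau_t$.
\STATE Set $q=a+z$ and $y=\cos(\tau_t)\,n+\sin(\tau_t)\,D^{-1}z$.\label{line:end}
\STATE If $F(\{q>\theta\})<0$ for some $\theta\ge0$, return this set.\label{line:test}
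\STATE Each $j$ with $|y_j|>\ell^2$ \emph{fires} with weight $v_j^t$.\label{line:fire}
\STATE Set $v_j^{t+\ell+1}=2v_j^t$ if $j$ fires, and $v_j^{t+\ell+1}=v_j^{t+\ell}$ otherwise.
\STATE Redraw $y_j\sim\N(0,1/v_j^{t+1})$ for each $j$ that fires or has $v_j^{t+1}\ne v_j^t$.
\ENDFOR
\STATE Return ``none''.
\end{algorithmic}
\end{algorithm}

By induction, the weights are powers of two and satisfy \eqref{eq:weights}. A firing increases an announced weight by at most the weight of that firing. Hence $\sum_jv_j^t\le2p$ in every period that is started.

\begin{lemma}\label{lem:period}
Fix the weights of a period, with $\sum_jv_j\le2p$, and fix $a,b$ for which \textup{(A1)} does not occur. Put
$\mu(z,n)=\exp(-U(a+z)-\tfrac12z^\top D^{-1}z-\tfrac12n^\top Dn)$.

\textup{(i)} If $(z,n)$ starts with density at most $C\mu$, then at each time $\tau\le1$ the runs that have not aborted have density at most $e^\eta C\mu$, where $\eta$ is negligible.

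\textup{(ii)} Up to and including the time of an abort,
\begin{align}
\mathrm dn=-\big(D^{-1}z+\nabla U(q)\big)\dd\tau-\frac{c}{\cos\tau}\dd\Gamma(q)+\mathrm dM+\mathrm{err}\dd\tau.\label{eq:drift}
\end{align}
Here $\|\mathrm{err}\|_\infty$ is negligible. Each coordinate of $M$ is a martingale with jumps at most $1$, whose predictable quadratic variation grows at rate at most $24\ell^2$.
\end{lemma}

Part (i) says that the noise cannot build up energy. Part (ii) identifies the price, which is the friction term $\mathrm d\Gamma$. The next two lemmas show that the process is stable and that this friction is harmless. Together they give Theorem \ref{thm:search}.

\begin{lemma}\label{lem:abort}
Algorithm \ref{alg:search} aborts with negligible probability.
\end{lemma}

\begin{lemma}\label{lem:progress}
If $F(S)\le-\epsilon|S|$ for some nonempty $S$, the expected total duration of the periods that Algorithm \ref{alg:search} runs is $O(\ell^4/\epsilon)$.
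\end{lemma}

\subsection{Screening Inactive and Active Elements}\label{sec:rules}
Theorem \ref{thm:search} gives approximate minimizers whose error scales with the size of the competing set.

\begin{lemma}\label{lem:approx}
Let $F$ have marginal bound $L$, and let $0<\zeta\le L$. With $\tO(pL/\zeta)$ queries, we can find a set $C$ with $F(C)\le0$ such that, with probability at least $1-\delta$,
\[
F(C)\le F(S)+\zeta(|S|+1)\qquad\text{for all }S\subseteq V.
\]
\end{lemma}

Such a set may miss part of the minimizer. We therefore contract it, raise the penalty slightly and search again. The missing part becomes smaller each time, and so does the error.

Formally, let $0<\gamma\le L$, $K=\lceil\log_2\hat p\rceil+1$ and $R_0=\emptyset$. Define
\[
H_i(C)=\hat F(R_i\cup C)-\hat F(R_i)-\gamma(1-i/K)|C|,\qquad C\subseteq\hat V\setminus R_i.
\]
For $i=0,\dots,K-1$, apply Lemma \ref{lem:approx} to $H_i$ with $\zeta=\gamma/(32K)$, call the result $C_i$, and put $R_{i+1}=R_i\cup C_i$. The \emph{inactive rule} returns $\Delta\hG=\hat V\setminus R_K$. The \emph{active rule} returns the set $\Delta\hE$ that the inactive rule produces for the complemented function.

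\begin{theorem}\label{thm:rules}
The two rules make $\tO(\hat pL/\gamma)$ queries. With probability at least $1-\delta$, the following hold.

\textup{(i)} Every minimizer of $F$ contains $\Delta\hE$ and is disjoint from $\Delta\hG$.

\textup{(ii)} All but at most $2\hat p/7$ of the elements with $|\hat w_j^*|\ge2\gamma$ belong to $\Delta\hE\cup\Delta\hG$.
\end{theorem}

\subsection{The Screening Framework with a Decreasing Margin}\label{sec:framework}
Algorithm \ref{alg:screen} keeps its margin while the problem shrinks quickly, and halves it otherwise. It does not need to know $Q$.

\begin{algorithm}[htb]
\caption{Exact minimization by screening}\label{alg:screen}
\begin{algorithmic}[1]
\STATE Set $\hE=\hG=\emptyset$ and $\gamma=L$.
\WHILE{$\hat p\ge L/\gamma$}
\STATE Run both rules on $\hat F$ with margin $\gamma$.
\STATE If $|\Delta\hE\cup\Delta\hG|<\hat p/5$, set $\gamma\leftarrow\gamma/2$.
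\STATE Add $\Delta\hE$ to $\hE$ and $\Delta\hG\setminus\Delta\hE$ to $\hG$. Update $\hat V$, $\hat p$ and $\hat F$.
\ENDWHILE
\STATE Find a minimizer $C$ of $\hat F$ by Theorem \ref{thm:exact}, and return $\hE\cup C$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every submodular function $F$, with probability at least $1-\delta$, Algorithm \ref{alg:screen} returns an exact minimizer after
\[
\tO(Q)=\tO\Big(\sum_{j\in V}\min\Big\{p,\ 1+\frac{L}{|w_j^*|}\Big\}\Big)
\]
queries. It always makes $\tO(p^2)$ queries and runs in time polynomial in $p$ and $\log(1/\delta)$.
\end{theorem}

\begin{remark}\label{rem:expect}
We may assume $\delta\le1/p$. Since $Q\ge p$, the expected number of queries is then also $\tO(Q)$.
\end{remark}

\section{Speedups along the Regularization Path}\label{sec:path}
The screening number can be as large as $p^2$ at a particular parameter, but it is nearly linear on average. Only $|\alpha|\le L$ matters, since $\emptyset$ or $V$ minimizes $F_\alpha$ otherwise.

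\begin{corollary}\label{cor:path}
Let $F$ be any submodular function with marginal bound $L$. An exact minimizer of $F_\alpha$ can be found with probability at least $1-\delta$ at the following costs.

\textup{(i)} If $\alpha$ has a density bounded by $1/\sigma$, the expected number of queries is $\tO(p(1+L/\sigma))$.

\textup{(ii)} For each $\theta\in(0,1)$, $\tO(p/\theta)$ queries suffice for every $\alpha$ in a fixed set that covers a fraction at least $1-\theta$ of $[-L,L]$.
\end{corollary}

\begin{remark}
The dependence on $p$ is optimal up to logarithms. Let $F$ be modular with independent random coefficients $\pm1$. For $|\alpha|<1$, the minimizer reveals all $p$ signs, while a query has at most $2p+1$ possible answers. Hence $\Omega(p/\log p)$ queries are necessary.
\end{remark}

Combining Corollary \ref{cor:path} with the standard divide-and-conquer scheme on thresholds \cite{fujishige,bach}, we can estimate the whole proximal optimum. The resulting box gives screening rules for all $\alpha$ at once.

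\begin{corollary}\label{cor:base}
For $\epsilon\in(0,1)$, a vector $w$ with $\|w-w^*\|_\infty\le\epsilon L$ can be found with probability at least $1-\delta$ using $\tO(p/\epsilon)$ expected queries.
\end{corollary}

\section{Conclusion}
We proved that element screening makes the query complexity of exact SFM nearly linear on most of the regularization path of every submodular function. The main ingredient is a search whose cost per element is inversely proportional to the margin. Our contribution is theoretical: the logarithmic factors are large, the arithmetic cost is only shown to be polynomial, and we report no experiments. The bound remains quadratic at parameters where many coordinates of $w^*$ nearly equal $\alpha$. We do not know whether deterministic rules can attain the same rate.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:margin}}
Suppose that $\alpha=w_j^*>0$. The set $S=\{w^*\ge\alpha\}$ minimizes $F_\alpha$ and avoids $\hG$. The set $A=\hE\cup\{\hat w^*\ge\alpha\}$ is the largest minimizer of $F_\alpha$ among the sets between $\hE$ and $V\setminus\hG$. By submodularity,
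\[
F_\alpha(A\cup S)\le F_\alpha(A)+F_\alpha(S)-F_\alpha(A\cap S)\le F_\alpha(A).
\]
Thus $S\subseteq A$, and $\hat w_j^*\ge\alpha$. For $w_j^*<0$, apply this argument to the complemented function.\qed

\subsection{Proof of Lemma \ref{lem:cross}}
Write $b_d=\langle d,b\rangle\ne0$. The line $x(s)$ meets the wall $d$ at $s_d=-b_d/u_d$. Different walls have linearly independent normals, and $Z$ has a density. So almost surely the $s_d$ are distinct and differ from $e^{-\ell}$ and $1$.

(i) By (P3), $\nabla\phi(x(1))-\nabla\phi(x(e^{-\ell}))=\sum_dh_d\operatorname{sign}(u_d)\,d$. Take expectations.

(ii) Regard $J=\int_{e^{-\ell}}^1\nabla\phi(x(s))\dd s/s$ as a function of $q+Z$. If $u_d$ changes to $u'_d$, the values $s\le1$ for which $x(s)$ changes its side of $d$ have $\mathrm ds/s$-measure at most $|u_d-u_d'|/|b_d|$. Since $\nabla\phi$ is bounded, $J$ is Lipschitz. In a neighborhood of almost every point,
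\[
J=\ell\,\nabla\phi(x(e^{-\ell}))+\sum_dh_d\operatorname{sign}(u_d)\ln\frac{|u_d|}{|b_d|}\;d,
\]
where the first term, the $h_d$ and the signs are constant. There the Jacobian is $\sum_dh_d\,d\,d^\top/|u_d|$. Convolution with the density of $Z$ proves (ii).

(iii) Unrolling \eqref{eq:recursion} writes $Z$ as a random convex combination of at most $\ell+1$ independent Gaussian vectors. By \eqref{eq:weights}, given the index $k$ and the coefficients, $Z$ has independent centered Gaussian coordinates, and
\begin{align}
v_j/\sqrt{\ell+1}\le(\text{standard deviation of }Z_j)\le2v_j.\label{eq:std}
\end{align}
So the conditional density $\psi_j$ of $Z_j$ is at most $\ell/v_j$.

Condition also on the other coordinates of $Z$. They determine $x_i(s)$ for all $i\ne j$. Let $h_{ji}(s)$ be the jump of $\partial_j\phi$ when $x_j$ passes $x_i(s)$, with all other coordinates held at their values at $s$. The segment crosses $d=e_j-e_i$ at $s$ exactly when $u_d=-b_d/s$, that is, when $Z_j$ equals
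\[
Z_{ji}(s)=b_j-q_j+(x_i(s)-b_j)/s.
\]
We have $|\mathrm dZ_{ji}/\mathrm ds|=|u_d|/s$. Changing variables gives
\[
\E_{Z_j}\Big[\frac{h_d}{|u_d|}\chi(d,u_d)\Big]
=\int_{e^{-\ell}}^1h_{ji}(s)\,\psi_j(Z_{ji}(s))\,\chi(d,-b_d/s)\frac{\mathrm ds}s.
\]
Since $\sum_ih_{ji}(s)\le3$, the mass bound follows.

To sample, draw $k$, the coefficients, the other coordinates of $Z$ and a log-uniform $s$. Select $i$ with probability $h_{ji}(s)/3$. This takes one binary search for a uniformly random level of the monotone step function $x_j\mapsto\partial_j\phi$, and each value of that function costs two queries. If $j$ owns the wall, return $(d,-b_d/s)$ with probability $v_j\psi_j(Z_{ji}(s))/\ell$. In all other cases return nothing. The last display shows that the output has the stated law.\qed

\subsection{Proof of Lemma \ref{lem:period}}
We work in the region where (A2) does not occur. Let $v$ denote the weight of the owner of $d$. By Lemma \ref{lem:cross}(iii), pairs $(d,u)$ are proposed with intensity $2\kappa v^2\M$. This intensity and the numbers $\rho,\beta$ do not depend on $n$.

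\emph{Sizes.} Since $v\le m\le2v$ and $\cos\tau\ge1/2$, we have $0<\rho<1$ and
\[
\frac{\sqrt m}{2\ell^6v}\le\sqrt{1-\rho^2}\le\frac{\sqrt m}{\ell^6v}.
\]
Hence $|\beta|\le60/\ell^2\le1/\ell$ when $|u|\le30\ell^2v$. Also $|d^\top Dn|\le20\ell^2v$, so $\sqrt{1-\rho^2}\,|\nu|\le1$. A kick therefore changes a coordinate of $n$ by at most $2/(\ell^5v)$. The squared jumps of $n_j$ have total intensity at most $8\cdot3\ell^2/v_j\le24\ell^2$.

\emph{Discarded pairs.} We have $|q_j-b_j|\le11\ell^2v_j$. So $|u_d|>30\ell^2v$ requires $|Z_j|>4\ell^2v_j$ for some $j$, which has negligible probability by \eqref{eq:std}. As $h_d\le2$, the integral of $1+|u|$ against $\M$ over such pairs is negligible. A crossing at $s\le e^{-\ell}$ requires $|u_d|\ge e^{\ell/2}>30\ell^2v$, so it has negligible probability too. Thus Lemma \ref{lem:cross}(i) gives, up to a negligible error,
\begin{align}
\int u\,d\dd\M=\nabla U(q)-\nabla\phi(b).\label{eq:force}
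\end{align}

\emph{Proof of} (ii). Without the restriction $|\xi|\le\ell$, a proposal would change $n$ on average by $\frac12((\rho-1)\nu+\beta\sqrt{1-\rho^2})\,d/\sqrt m$. The restriction changes this negligibly. Multiplying by the intensity, the drift of the kicks is, up to a negligible error,
\[
-\int\Big(u+\frac{c}{\cos\tau}\,d^\top Dn\Big)\,d\dd\M.
\]
The first term is given by \eqref{eq:force}. Since $q$ is continuous and $\dot q=Dn$, Lemma \ref{lem:cross}(ii) identifies the second as $-(c/\cos\tau)\,\mathrm d\Gamma/\mathrm d\tau$. Adding \eqref{eq:flow} proves \eqref{eq:drift}, where $M$ is the compensated sum of the kicks.

\emph{Proof of} (i). Write $n=\nu d/\sqrt m+n^\perp$. Under $\mu$, the variable $\nu$ is standard Gaussian and independent of $(z,n^\perp)$. A kick changes only $\nu$, to $\nu'=\rho\nu+\sqrt{1-\rho^2}\,\xi$. The variable $\nu'$ is again standard Gaussian, and given $\nu'$ we have $\xi\sim\N(\sqrt{1-\rho^2}\,\nu',\rho^2)$.

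Consider a state with coordinate $\nu$. Relative to $\mu$, one proposal removes mass $1/2$ from it and brings in mass $(1+\beta\sqrt{1-\rho^2}\,\nu)/2$. The restriction $|\xi|\le\ell$ changes both numbers negligibly, because $\sqrt{1-\rho^2}\,|\nu|\le1$.

Let $\lambda$ be the total clock rate, and let $P_\tau$ be the transition kernel of one ring, including rejections. Up to negligible errors,
\[
\frac{\lambda(\mu P_\tau-\mu)}{\mu}=-\int u\,d^\top Dn\dd\M=-\langle Dn,\nabla U(q)-\nabla\phi(b)\rangle.
\]
The right side is exactly the derivative of $\ln\mu$ along \eqref{eq:flow}. Hence there is a negligible $\eta\ge0$ such that every flow line $X_s$ satisfies, while it is in the region,
\begin{align}
\lambda e^{(\lambda+\eta)s}(\mu P_s)(X_s)\le\frac{\mathrm d}{\mathrm ds}\Big[e^{(\lambda+\eta)s}\mu(X_s)\Big].\label{eq:super}
\end{align}

We show by induction on $k$ that the surviving runs with at most $k$ rings have density at most $Ce^{\eta\tau}\mu$ at time $\tau$. The flow preserves volume. Follow a flow line backward from $X_\tau$ until it leaves the region or reaches time $0$, and call that time $\tau_0$. Conditioning on the last ring bounds the density at $X_\tau$ by
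\[
Ce^{-\lambda\tau}\Big(\mathbf 1_{\tau_0=0}\,\mu(X_0)+\int_{\tau_0}^\tau\lambda e^{(\lambda+\eta)s}(\mu P_s)(X_s)\dd s\Big).
\]
For $k=0$, the first term alone is a bound. By \eqref{eq:super}, the display is at most $Ce^{\eta\tau}\mu(X_\tau)$. Let $k\to\infty$.\qed

\subsection{Proof of Lemma \ref{lem:abort}}
\emph{Condition} (A1). Given $q$, we have $b\sim\N(q,D^2)$, so each $\langle d,b\rangle$ has density at most $1$. Also $b_j-a_j$ is a centered Gaussian of variance at most $v_j^2$. A union bound shows that (A1) has negligible probability.

\emph{Condition} (A2). For $\vartheta\in\{0,\pi/2\}$, put $Y_\vartheta=\cos(\tau+\vartheta)\,n+\sin(\tau+\vartheta)\,D^{-1}z$. By \eqref{eq:drift} and $\dot z=Dn$,
\begin{align}
\mathrm dY_\vartheta=\cos(\tau+\vartheta)\Big(-\nabla U(q)\dd\tau-\frac{c}{\cos\tau}\dd\Gamma+\mathrm dM+\mathrm{err}\dd\tau\Big).\label{eq:rotate}
\end{align}
At the start of a period, $\|Y_\vartheta\|_\infty\le\ell^2$, unless a freshly drawn Gaussian of variance at most $1$ exceeds $\ell^2$ in absolute value.

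The terms $\nabla U$ and $\mathrm{err}$ contribute $O(1)$ to each coordinate. The coefficient of $\mathrm d\Gamma$ is $-c$ or $c\tan\tau$, and $\|\Gamma\|_\infty\le2\ell$. Integration by parts bounds this contribution by $O(c\ell)$.

A martingale that starts at $0$, has jumps at most $1$ and has predictable quadratic variation at most $\Lambda$ ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2x+2\Lambda))$ \cite{vdg}. So the martingale term is at most $\ell^2$, except with probability $e^{-\Omega(\ell^2)}$.

Outside an event of negligible probability, we thus have $\|Y_\vartheta\|_\infty\le3\ell^2$ up to and including any abort. The pair $(n,D^{-1}z)$ is a rotation of $(Y_0,Y_{\pi/2})$, so its entries are at most $6\ell^2$ in absolute value, and (A2) does not occur.

\emph{Condition} (A3). Fix a history of firings. It determines the weights and the potentials. Write $\N_\Sigma$ for the density of $\N(0,\Sigma)$. Suppose that the runs with this history enter period $t$ with a density of $(q,y)$ at most
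\begin{align}
C\,e^{-U_t(q)}\,\N_{D_t^{-1}}(y).\label{eq:density}
\end{align}
For $t=1$ this holds with $C=e^{4p}$, since $U_1\le4p$ on $[0,1]^p$. We follow the constant through one period.

The density of $(a,z,n)$ is at most $Ce^{-U_t(a+z)}\N_D(z)\N_{D^{-1}}(n)$, and $b-a$ and $\tau_t$ are independent of these variables. Lemma \ref{lem:period}(i), applied for each $a,b,\tau_t$, preserves this bound up to a factor $e^\eta$. Put $r=\cos(\tau_t)z-\sin(\tau_t)Dn$. The map $(a,z,n)\mapsto(q,r,y)$ preserves volume, and
\[
r^\top D^{-1}r+y^\top Dy=z^\top D^{-1}z+n^\top Dn.
\]
Integrating out $r$ recovers \eqref{eq:density} after line \ref{line:end}, with constant $e^\eta C$.

A firing of weight $v$ restricts $y_j$ to $|y_j|>\ell^2$, and the redraw integrates the old value out. This multiplies the constant by at most $2e^{-v\ell^4/2}$. The other redraws do not increase it. The Gaussian factor is now $\N_{D_{t+1}^{-1}}$.

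It remains to replace $U_t$ by $U_{t+1}$. Couple $\omega_t$ and $\omega_{t+1}$ by using the same $k$, coefficients and standard Gaussians. Coordinate $j$ agrees if $v_j^{t+\ell+1}=v_j^t$. Otherwise its expected absolute difference is at most $v_j^t$ by \eqref{eq:weights}, so it contributes at most $2v_j^t$ to $U_{t+1}-U_t$ by (P1). In that case, $j$ fired with weight $v_j^t$ in one of the periods $t-\ell,\dots,t$. We charge the contribution to this firing, which is charged at most $\ell+1$ times. In total, a firing of weight $v$ multiplies the constant by at most
\[
2\exp\big(-v\ell^4/2+2(\ell+1)v\big)\le e^{-v\ell^4/4}.
\]

A run that continues past line \ref{line:test} has $U_t(q)\ge\phi(q)\ge0$ by (P2). Since $|\dot q_j|\le20\ell^2p$, its position lies in a fixed box of volume $e^{O(p\ell)}$. Also $\eta T\le1$. Hence a given history through period $t$, with total firing weight $W$, has probability at most $e^{O(p\ell)-W\ell^4/4}$. Every firing has weight at least $1$. Summing over $t$ and over all histories with $W>p$ gives at most
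\[
T\,e^{O(p\ell)}\,e^{-p\ell^4/8}\,\big(1+e^{-\ell^4/8}\big)^{pT},
\]
which is negligible.\qed

\subsection{Proof of Lemma \ref{lem:progress}}
Define the slack $\Delta(x)=F(S)-\nabla\phi(x)(S)$. By (P1) and $F(S)<0$, it lies in $[0,2|S|]$. In period $t$, put
\[
\Delta_t(q)=\E_{Z\sim\omega_t}\Delta(q+Z),\qquad
\Theta_t=\E\int_{e^{-\ell}}^1\Delta(x(s))\frac{\mathrm ds}s=\ell F(S)-\Gamma(q)(S)\ge0.
\]
Let $\bar\tau_t$ be the time for which the period actually runs, and let $I_t=\E\int_0^{\bar\tau_t}\Delta_t(q)\dd\tau$. Let $\Theta_t^0$ be the initial value of $\Theta_t$, and let $G_t$ be the change of $Y_0(S)$ during the period. We set $\bar\tau_t$, $\Theta_t^0$ and $G_t$ to zero if the period is never started or aborts at time $0$.

Take $\vartheta=0$ in \eqref{eq:rotate} and sum over $S$. Apart from the martingale and a negligible term, we get
\[
\mathrm dY_0(S)=\cos\tau\,\big(-F(S)+\Delta_t(q)\big)\dd\tau+c\dd\Theta_t.
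\]
We apply optional stopping, use $\cos\tau\ge1/2$, and drop the nonnegative final value of $\Theta_t$. This gives
\begin{align}
\E G_t\ge\tfrac12\epsilon|S|\,\E\bar\tau_t+\tfrac12I_t-c\,\E\Theta_t^0-\text{negligible}.\label{eq:gain}
\end{align}

We now show that $I_t$ pays for $\Theta_{t+1}^0$. At the start of period $t+1$,
\[
x(s)=q+(1-s)(b-q)+sZ,
\]
where $q$ is the final position of period $t$, the vector $b-q\sim\N(0,D_{t+1}^2)$ is fresh, and $Z\sim\omega_{t+1}$. By \eqref{eq:recursion}, for log-uniform $s$ the conditional law of $x(s)-q$ is
\[
\sum_{k=0}^\ell\pi_k\omega_t^{k+1}\le2\omega_t+\pi_\ell\,\omega_t^{\ell+1}.
\]
Since $\Delta\ge0$ and $\pi_\ell\le2^{-\ell}$,
\[
\E\Theta_{t+1}^0\le2\ell\,\E\big[\Delta_t(q(\tau_t))\,\mathbf 1_{\text{period $t$ is completed}}\big]+\text{negligible}.
\]
The length $\tau_t$ is independent of the motion within the period. It has hazard rate $\ell$ on $[0,1)$ and an atom of mass $e^{-\ell}$ at $1$. So the last expectation is at most $\ell I_t+2pe^{-\ell}$. As $2c\ell^2=1/2$, we obtain
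\[
c\,\E\Theta_{t+1}^0\le\tfrac12I_t+\text{negligible}.
\]
Also $c\,\Theta_1^0\le|S|$. Summing \eqref{eq:gain} gives
\[
\tfrac12\epsilon|S|\sum_t\E\bar\tau_t\le\sum_t\E G_t+2|S|.
\]

Finally, $Y_0$ equals $y$ at both ends of a completed period, so its changes telescope between redraws. An element takes $O(\ell)$ different weights and fires at most $\ell+1$ times with each. It is therefore redrawn $O(\ell^2)$ times. From one draw until the next draw or the end of the run, its net change is at most $O(\ell^2)$ plus the absolute value drawn. This follows from (A2) and the bound on the jumps. Thus $\sum_t\E G_t=O(\ell^4|S|)$, which proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:search}}
Every set that Algorithm \ref{alg:search} returns has negative value. Suppose that $S$ exists. Draw all $T$ period lengths in advance. By Chebyshev's inequality, their sum is at least $T/(2\ell)$, except with probability $O(1/T)$. By Lemma \ref{lem:progress} and Markov's inequality, the algorithm runs for that long with probability $O(1/\ell)$. Together with Lemma \ref{lem:abort}, this shows that it returns a set with probability at least $3/4$ when $C_0$ is large.

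A period uses $O(p)$ queries for $\nabla\phi(b)$ and line \ref{line:test}. It has at most $12\kappa\ell p$ rings in expectation. Each ring costs $O(\ell)$ queries and polynomial time. The expected total is $O(p\ell^{18}/\epsilon)$ queries. Stop a run once its number of rings exceeds $48\kappa\ell pT$. It still succeeds with probability at least $1/2$, and $\lceil\log_2(1/\delta)\rceil$ independent runs suffice.\qed

\subsection{Proof of Lemma \ref{lem:approx}}
For $\theta\ge0$, the function $A\mapsto(F(A)+\min\{L|A|,\theta\})/(2L)$ is submodular and has marginal bound $1$. Apply Theorem \ref{thm:search} to it with $\epsilon=\zeta/(2L)$. A returned set has $F(A)<-\theta$, because $F(A)\ge-L|A|$. A correct answer ``none'' implies
\begin{align}
-\theta\le F(S)+\zeta|S|\qquad\text{for all }S.\label{eq:none}
\end{align}
Maintain a set $C$ with $F(C)\le-\theta_-$ and a value $\theta_+$ that satisfies \eqref{eq:none}. Start with $C=\emptyset$, $\theta_-=0$ and $\theta_+=pL$, and bisect until $\theta_+-\theta_-\le\zeta$. Then $C$ is as required. We divide $\delta$ among the logarithmically many calls.\qed

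\subsection{Proof of Theorem \ref{thm:rules}}
Each $H_i$ has marginal bound $2L$, which gives the query count. Give each call failure probability $\delta/(2K)$, and assume that all succeed. By complementation, it is enough to show that the inactive rule is safe and misses at most $\hat p/7$ elements of $N=\{\hat w^*\le-2\gamma\}$.

(i) Let $k_i$ be the largest size of a set on which $H_i\le0$. A minimizer of $H_i$ has at most $k_i$ elements, so $H_i(C_i)-\min H_i\le\zeta(k_i+1)$. For $X\subseteq\hat V\setminus R_{i+1}$,
\[
H_i(C_i\cup X)=H_i(C_i)+H_{i+1}(X)-\gamma|X|/K.
\]
If $H_{i+1}(X)\le0$, this gives $|X|\le(k_i+1)/32$. The $k_i$ are integers, so $k_{i+1}\le k_i/16$. Hence $k_i\le\hat p/16^i$ and $k_K=0$.

For any minimizer $A$ of $\hat F$, submodularity gives
\[
H_K(A\setminus R_K)=\hat F(A\cup R_K)-\hat F(R_K)\le\hat F(A)-\hat F(A\cap R_K)\le0.
\]
Therefore $A\subseteq R_K$.

(ii) By Theorem \ref{thm:level}, the set $B=\hat V\setminus N$ minimizes $\hat F-2\gamma|\cdot|$. Since $H_0=\hat F-\gamma|\cdot|$,
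\[
\gamma|C_0\cap N|\le H_0(B\cup C_0)-H_0(B)\le H_0(C_0)-H_0(B\cap C_0)\le\zeta(\hat p+1).
\]
Thus $|C_0\cap N|\le\hat p/16$. Moreover $\sum_{i\ge1}|C_i|\le\sum_{i\ge1}k_i\le\hat p/15$. So $|R_K\cap N|\le\hat p/7$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Each iteration either halves $\gamma$ or removes a fifth of the remaining elements, and $L/\gamma\le\hat p\le p$ inside the loop. So there are $O(\log(2p))$ iterations. This proves the unconditional query and time bounds. Divide $\delta$ among the iterations, and assume that Theorem \ref{thm:rules} holds in each. The output is then a minimizer.

We claim that $\hat pL/\gamma\le8Q$ throughout. It holds initially because $Q\ge p$, and removing elements preserves it. Consider an iteration that halves $\gamma$, and let $\hat p,\gamma$ be the values at its start. More than $4\hat p/5$ elements remain. By Theorem \ref{thm:rules}(ii), at least $(4/5-2/7)\hat p>\hat p/2$ of them satisfy $|\hat w_j^*|<2\gamma$. By Lemma \ref{lem:margin}, they also satisfy $|w_j^*|<2\gamma$. Since $L/\gamma\le p$, each contributes at least $L/(2\gamma)$ to $Q$. Hence $\hat pL/(\gamma/2)\le8Q$, which proves the claim.

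Each iteration therefore costs $\tO(Q)$ queries. At the exit, $\hat p^2\le\hat pL/\gamma\le8Q$, so the final call also costs $\tO(Q)$.\qed

\subsection{Proof of Corollary \ref{cor:path}}
For $|\alpha|\le L$, the function $F_\alpha$ has marginal bound $2L$ and screening number
$Q_\alpha=\sum_j\min\{p,1+2L/|w_j^*-\alpha|\}$. The probability that $2L/|w_j^*-\alpha|>x$ is at most $4L/(\sigma x)$. Integrating over $1\le x\le p$ gives
\[
\E Q_\alpha\le p\big(2+(4L/\sigma)\ln p\big).
\]
Part (i) follows from Remark \ref{rem:expect}. For (ii), take $\alpha$ uniform on $[-L,L]$, so that $\sigma=2L$. By Markov's inequality, $Q_\alpha\le2p(1+\ln p)/\theta$ outside a fraction $\theta$ of the interval.\qed

\subsection{Proof of Corollary \ref{cor:base}}
Maintain intervals $[\alpha_-,\alpha_+]$ together with minimizers $A_-\supseteq A_+$ at their endpoints. Start with $[-L,L]$ and the sets $V,\emptyset$. By Theorem \ref{thm:level}, each $j\in A_-\setminus A_+$ has $w_j^*$ in the interval, and all minimizers at interior parameters lie between $A_+$ and $A_-$.

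If the interval is longer than $\epsilon L$ and $A_-\ne A_+$, split it at a uniform point $\alpha$ of its middle third. Apply Corollary \ref{cor:path}(i) with $A_+$ fixed and $V\setminus A_-$ removed. This finds a minimizer of $F_\alpha$ with $\tO(|A_-\setminus A_+|/\epsilon)$ expected queries.

The sets $A_-\setminus A_+$ at one depth are disjoint, and the depth is $O(\log(2/\epsilon))$. Divide $\delta$ among the $O(p\log(2/\epsilon))$ calls, and let $w_j$ be the midpoint of the last interval that holds $j$.\qed

\end{document}
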